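# The Complexity of Integer Bound Propagation with Few Constraints and Bounded Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding whether bound propagation on integer linear inequalities has a non-empty fixpoint is NP-complete, but it reduces to Linear Programming when the coefficients are unit. Bordeaux, Katsirelos, Narodytska and Vardi asked whether a larger bound $\beta$ on the coefficients gives some form of fixed-parameter tractability. We study this question in terms of the number $m$ of constraints, with no restriction on their length or on the domains. The answer is governed by the function

$$\Phi(\beta)=\frac{\beta}{\ln\beta}\cdot\ln\ln\ln\beta\cdot\ln\ln\ln\ln\beta\cdots .$$

Under the Exponential Time Hypothesis, there is an absolute constant $\delta>0$ such that for no fixed $\beta\ge2$ can the problem be decided in time $2^{\delta m\Phi(\beta)}$ times a polynomial. Conversely, the fixpoint can be computed from $2^{O(m\Phi(\beta))}$ times polynomially many mixed integer programs, each with $O(m\Phi(\beta))$ integer variables. It is therefore fixed-parameter tractable in $m+\beta$. With a published randomized algorithm for integer programming, the upper and lower exponents differ by a doubly logarithmic factor. They agree up to a constant if mixed integer programming is singly exponential in the number of integer variables, as a recent preprint announces.

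## 1. Introduction and Overview of the Results

A constraint solver narrows the interval of each variable by looking at one constraint at a time, and repeats until nothing changes. On large integer domains this can take exponentially many steps. Bordeaux, Katsirelos, Narodytska and Vardi (2011) proved that the resulting fixpoint is NP-hard to compute by any method. They also showed that the difficulty disappears when all coefficients lie in $\{-1,0,1\}$. This paper determines how far that positive result extends to larger coefficients.

### 1.1 What One Constraint Can Compute

Consider the system

$$2x+3y+5z\le t,\qquad t\le x+y+z,\qquad x,y,z,t\in[0,29].$$

The first constraint gives $x\le14$, $y\le9$ and $z\le5$. The second then gives $t\le28$, and propagation stops, although the only solution is zero.

The first constraint has computed three rounded quotients of the upper bound of $t$ at once. With coefficients up to $\beta$, one constraint can compute all of $\lfloor t/1\rfloor,\dots,\lfloor t/\beta\rfloor$. The difficulty of propagation depends on how much these quotients can encode.

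There are two natural guesses. The rounding errors depend on $t$ modulo $\operatorname{lcm}(1,\dots,\beta)$, which suggests a cost of $\Theta(\beta)$ bits per constraint. On the other hand, only $\Theta(\beta/\ln\beta)$ of the moduli can be pairwise coprime. Our reductions in both directions lead to a function strictly between these two.

### 1.2 Prior Results

Bordeaux et al. (2011) derive NP-completeness from a theorem of Lagarias (1985), using instances with unbounded coefficients. They raise the question of a coefficient bound $\beta$ in their Section 3.4.3. De Vlas (2024) gives a polynomial algorithm for monotone two-variable inequalities whose coefficients are powers of a fixed integer. Fixpoints of sums of rounded quotients also occur in real-time scheduling, where Eisenbrand and Rothvoß (2008) proved NP-hardness for unbounded divisors.

The parameters $m$ and $\beta$ are well studied for integer *feasibility*. Eisenbrand and Weismantel (2020) solve programs with $m$ equations and bounded variables with parameter dependence $(m\beta)^{O(m^2)}$. Knop, Pilipczuk and Wrochna (2020) exclude $2^{o(m\log m)}$ under the Exponential Time Hypothesis (ETH), even for 0/1 matrices.

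Neither result transfers to propagation. The integer program that describes the fixpoints has a row for every non-zero coefficient, and 0/1 matrices can be propagated by Linear Programming. We know of no earlier analysis of propagation in terms of $m$ and $\beta$.

The function $\Phi$ is known in number theory. Bleicher and Erdős (1975, 1976) obtained such products of iterated logarithms when counting the distinct subset sums of $1,\frac12,\dots,\frac1\beta$. We borrow their idea of grouping denominators by a large prime factor and recursing on the cofactor.

### 1.3 Main Results

Write $\ln_j$ for the $j$-fold logarithm. For $\beta\ge2$ define

$$\Phi(\beta)=\frac{\beta}{\ln\beta}\prod_{j\ge3:\ \ln_j\beta>1}\ln_j\beta .$$

Our main result is a lower bound (Proposition 1). For every fixed $\beta\ge2$, a 3-SAT formula with $\nu$ variables and clauses in total can be encoded in only $O(\nu/\Phi(\beta))+O_\beta(1)$ constraints. Under ETH, every constraint therefore costs a factor $2^{\Omega(\Phi(\beta))}$ in running time. The instances use long constraints, and $m$ is large compared with $\beta$.

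We complement this with a reduction in the other direction (Proposition 2). However many variables it has, a propagation problem reduces to $2^{O(m\Phi(\beta))}$ times polynomially many mixed integer programs with $O(m\Phi(\beta))$ integer variables.

### 1.4 Outline

**Section 2** fixes notation and states the results we quote. **Section 3** proves the lower bound and **Section 4** the upper bound. Both use the same recursively defined function, whose growth is determined in **Section 5**. **Section 6** concludes.

## 2. Formal Background

### 2.1 Propagators and Fixpoints

An instance has integer variables $x_1,\dots,x_n$ with finite initial intervals, and $m$ constraints

$$\sum_i a_{i,k}x_i\ge c_k,\qquad k=1,\dots,m.$$

All data are integers written in binary, each constraint has a non-zero coefficient, and $|a_{i,k}|\le\beta$. An equation counts as two inequalities. We write $\ell$ for the input length. Constants hidden in $O(\cdot)$ are absolute, while those in $O_\beta(\cdot)$ may depend on $\beta$.

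A *box* gives each variable an interval $[x_i^-,x_i^+]$ with integer endpoints. The *width* of $x_i$ is $w_i=x_i^+-x_i^-$. The *slack* of constraint $k$ is

$$S_k=\sum_{a_{i,k}>0}a_{i,k}x_i^+ +\sum_{a_{i,k}<0}a_{i,k}x_i^- -c_k .$$

In this notation the standard bound(R) propagator $L_{i,k}$ is

$$
\begin{aligned}
x_i^-&:=\max\bigl(x_i^-,\ x_i^+-\lfloor S_k/|a_{i,k}|\rfloor\bigr)&&\text{if }a_{i,k}>0,\\
x_i^+&:=\min\bigl(x_i^+,\ x_i^-+\lfloor S_k/|a_{i,k}|\rfloor\bigr)&&\text{if }a_{i,k}<0.
\end{aligned}
$$

Each propagator acts on one bound. It leaves a non-empty box unchanged exactly when

$$|a_{i,k}|\,w_i\le S_k. \tag{1}$$

Propagators are monotone. Hence iterating any set of them from a box $B$ yields their greatest common fixpoint inside $B$, which contains every other common fixpoint inside $B$. We write $\mathsf{gfp}$ for the result of iterating all of them from the initial box.

**Decision Problem 1 ($\beta$-Propagation).**
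*INPUT: an instance whose coefficients have absolute value at most $\beta$.*
*QUESTION: is $\mathsf{gfp}$ non-empty?*

### 2.2 Quoted Results

The *size* of a 3-SAT formula is its number of variables plus its number of clauses.

**Theorem 1** (Impagliazzo, Paturi, & Zane, 2001). *Under ETH there is an $\varepsilon>0$ such that 3-SAT formulas of size $\nu$ cannot be decided in time $O(2^{\varepsilon\nu})$.*

A *mixed integer program* (MIP) is a system of rational linear constraints over integer and real variables. We only ask whether it is feasible.

**Theorem 2** (Lenstra, 1983; Reis & Rothvoss, 2023). *A MIP with $N$ integer variables can be decided deterministically in time $f(N)$ times a polynomial in its length, for a computable $f$. It can be decided by a randomized algorithm in time $(\log 2N)^{O(N)}$ times a polynomial.*

The second bound is stated by Reis and Rothvoss for convex bodies, and applies to the projection on the integer variables. A recent preprint (arXiv:2612.22721) announces a deterministic singly exponential algorithm. Only Corollary 2(c) assumes such an algorithm.

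We also use the estimates of Chebyshev and Mertens, and the prime number theorem in the forms $\pi(x)=\operatorname{li}(x)+O(x/\ln^5x)$ and $\ln\operatorname{lcm}(1,\dots,k)\sim k$.

### 2.3 Large Primes

Let $\Lambda_k=\operatorname{lcm}(1,\dots,k)$. For $\beta\ge2$ define

$$P(\beta)=\{p\le\beta:\ p\text{ is prime and }\Lambda_{\lfloor\beta/p\rfloor}<p\},$$

$$\varphi(1)=1,\qquad \varphi(\beta)=\sum_{p\in P(\beta)}\varphi(\lfloor\beta/p\rfloor). \tag{2}$$

When $\beta$ is understood, we write

$$P=P(\beta),\qquad \Lambda=\Lambda_\beta,\qquad Q=\prod_{p\in P}p,\qquad M=\Lambda/Q.$$

Every prime in $(\beta/2,\beta]$ belongs to $P$, so $P$ is non-empty. If $p\in P$ and $k=\lfloor\beta/p\rfloor$, then $p\ge k+1>\beta/p$, and so $k<\sqrt\beta<p$. It follows that $M$ and $Q$ are coprime, and that $\Lambda_k$ divides $M$.

**Lemma 1.** *For $\beta\ge2$ we have $\varphi(\beta)=\Theta(\Phi(\beta))$.*

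The proof is in Section 5.

## 3. Hardness for Bounded Coefficients

We store a truth assignment in the upper bound $T$ of one variable. A chain of constraints unpacks $T$ into several integers, each holding $\varphi(\beta)$ bits. Further constraints force $T$ to decrease unless these bits satisfy the formula.

The main obstacle is that upper bounds depend monotonically on one another, whereas reading bits requires subtraction. We must remove the subtractions with only a constant number of constraints for every $\varphi(\beta)$ bits.

### 3.1 Simulating Rounded Division

A *register* is a non-negative integer variable. A *term* is an expression $\lfloor v/a\rfloor$, where $v$ is a register and $1\le a\le\beta$. A *rule* is an inequality

$$v\le c+\lfloor v_1/a_1\rfloor+\dots+\lfloor v_e/a_e\rfloor,$$

where $v$ is a register, $c$ is an integer, and terms may be repeated. A solution of a system of rules is *ample* if every right-hand side stays non-negative when any one of its terms is deleted.

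**Lemma 2.** *Given a system of rules and an integer $U\ge0$, one can build in polynomial time an instance of $\beta$-Propagation, with one constraint per register and one per rule, such that:*

*(a) if $\mathsf{gfp}\ne\emptyset$, then the rules have a solution;*

*(b) if the rules have an ample solution with values at most $U$, then $\mathsf{gfp}\neq\emptyset$.*

**Proof.** The variables are the registers, together with a fresh variable $x$ for each occurrence of a term $\lfloor v_x/a_x\rfloor$. All initial intervals are $[0,U]$. For each register $v$, and for each rule, we impose respectively

$$\sum_{x:\ v_x=v}a_x\,x\le v,\qquad\qquad v\le c+\sum_{x\text{ in the rule}}x. \tag{3}$$

(a) Take a non-empty fixpoint. Lower bounds are non-negative, so (1) for the first kind of constraint gives $a_xx^+\le v_x^+$. For the second kind it gives $v^+\le c+\sum x^+$. The upper bounds of the registers therefore satisfy the rules.

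(b) Give every variable lower bound 0. As upper bounds, take the values of the registers and terms in the ample solution. A constraint of the first kind has slack $v^+$, which is at least the width of $v$ and at least each $a_xx^+$. A constraint of the second kind has slack $c+\sum x^+$. This is at least $v^+$ because the rule holds, and at least each $x^+$ because the solution is ample. So (1) holds everywhere. $\square$

### 3.2 Storing Many Bits in One Integer

A *digit* is a function of the form

$$t\longmapsto\lfloor t/b\rfloor\bmod q=\lfloor t/b\rfloor-q\lfloor t/(bq)\rfloor,\qquad bq\le\beta .$$

Its values lie in $[0,\beta-1]$ and depend only on $t\bmod\Lambda$.

**Lemma 3.** *For every $\beta\ge2$ there is a list of $\varphi(\beta)$ digits with the following property. Whatever the value of $t\bmod M$, one can choose $t\bmod Q$ so that the digits take any prescribed values in $\{0,1\}$.*

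**Proof.** We use induction on $\beta$. Let $\sigma=t\bmod M$. For each $p\in P$, with $k=\lfloor\beta/p\rfloor$, we give $\varphi(k)$ digits that can be set by choosing $t\bmod p$. The lemma then follows from (2) and the Chinese remainder theorem.

If $k=1$, use the digit $t\bmod p$.

If $k\ge2$, apply the $\varphi(k)$ digits for the bound $k$ to $\lfloor t/p\rfloor$. The results are digits of $t$, because $\lfloor\lfloor t/p\rfloor/b\rfloor=\lfloor t/(pb)\rfloor$ and $pk\le\beta$. By induction, they take the prescribed values whenever $\lfloor t/p\rfloor$ lies in a certain class $v$ modulo $\Lambda_k$.

Put $\rho=(\sigma-pv)\bmod\Lambda_k$. Since $\rho<\Lambda_k<p$, we may choose $t\bmod p=\rho$. As $\Lambda_k$ divides $M$, we get

$$p\lfloor t/p\rfloor=t-\rho\equiv pv\pmod{\Lambda_k}.$$

Finally, $p$ is coprime to $\Lambda_k$, so $\lfloor t/p\rfloor\equiv v\pmod{\Lambda_k}$. $\square$

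### 3.3 A Chain of Registers

Let $\lambda=\sum_{p\in P}1/p$. In this subsection and the next we assume that $\lambda<1$. This holds for $\beta=2$. It also holds for all large $\beta$, since $P\subseteq(\sqrt\beta,\beta]$ and Mertens' estimate gives $\lambda\le\ln2+o(1)$.

Fix $r\ge1$. Define functions $t_0,\dots,t_{2r-1}$ and $\bar t_0,\dots,\bar t_{2r-1}$ of an integer $T$ by

$$t_0=T,\qquad t_{k+1}=\sum_{p\in P}\lfloor t_k/p\rfloor,\qquad \bar t_k=(\Lambda-1)(t_k+1). \tag{4}$$

For $T\ge0$ we have $0\le t_k\le T$. The $t_k$ with even index will hold the bits. The other functions serve to cancel rounding errors, through the identity

$$\lfloor u/a\rfloor+\lfloor v/a\rfloor=\frac{u+v+1}{a}-1\qquad\text{whenever }a\mid u+v+1. \tag{5}$$

For even $k\le2r-2$, the *balance equation* $B_k$ is

$$\sum_{p\in P}\bigl(\lfloor t_k/p\rfloor+\lfloor t_{k+1}/p\rfloor\bigr)=\lambda(t_k+t_{k+1}+1)-|P| .$$

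By (5), it holds whenever $Q$ divides $t_k+t_{k+1}+1$.

The next proof follows the argument that Terras (1976) used for the parities of Collatz iterates.

**Lemma 4.** *Prescribe values in $\{0,1\}$ for the digits of Lemma 3 on each of $t_0,t_2,\dots,t_{2r-2}$. Among any $MQ^{2r}$ consecutive integers there is a $T$ that realizes these values and satisfies all balance equations.*

**Proof.** The integer $K=\lambda Q=\sum_{p\in P}Q/p$ is coprime to $Q$. Adding $Qu$ to $t_j$ adds $Ku$ to $t_{j+1}$. Hence adding $MQ^ku$ to $T$ adds $MQ^{k-j}K^ju$ to $t_j$, for each $j\le k$.

This change preserves $t_j\bmod\Lambda$ for $j<k$, and it preserves $t_k\bmod M$. As $u$ varies, $t_k$ runs through all classes modulo $Q$.

We can therefore choose $t_k\bmod Q$ for $k=0,1,\dots,2r-1$ in turn. For even $k$ we use Lemma 3. For odd $k$ we take $t_k\equiv-t_{k-1}-1\pmod Q$. Finally, adding a multiple of $MQ^{2r}$ to $T$ changes no $t_k$ modulo $\Lambda$. $\square$

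### 3.4 Removing Subtraction

Call an equation *short* if it is a linear equation in $O_\beta(1)$ terms $\lfloor t_k/a\rfloor$, with integer coefficients and constant of magnitude $O_\beta(1)$. The balance equations are short after multiplication by $Q$.

**Lemma 5.** *Let $\mathcal E$ be a set of short equations that includes all balance equations. For fixed $\beta$, one can compute in polynomial time an integer $h=O_\beta(1)$, with $h\ge1$, and expressions $F_1,\dots,F_{2|\mathcal E|}$ such that*

$$T\text{ satisfies }\mathcal E\iff 2^hT\le F_j\ \text{ for all }j. \tag{6}$$

*Each $F_j$ is an integer constant plus a sum of $O_\beta(r)$ terms $\lfloor t_k/a\rfloor$ or $\lfloor\bar t_k/a\rfloor$. At least two of these terms are $t_0$ itself.*

**Proof.** We use two identities. Since $t_k+\bar t_k+1=\Lambda(t_k+1)$, identity (5) gives, for every $a\le\beta$,

$$-\lfloor t_k/a\rfloor=\lfloor\bar t_k/a\rfloor-\frac\Lambda a(t_k+1)+1. \tag{7}$$

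Next put $\kappa=|P|-\lambda$. For even $j<2r-2$, the left side of $B_j$ is $t_{j+1}+t_{j+2}$. Thus $B_j$ says that

$$t_j-t_{j+2}=(1-\lambda)(t_j+t_{j+1})+\kappa.$$

If $k$ is even and $B_j$ holds for all even $j<k$, summing gives

$$-t_k=-T+(1-\lambda)\sum_{j<k}t_j+\frac{k\kappa}2. \tag{8}$$

Here $1-\lambda$ is positive, and the coefficient of $T$ in the negative term does not grow with $k$.

Split each equation of $\mathcal E$ into two inequalities of the form $E\ge0$. Rewrite each $E$ in three steps.

1. Apply (7) to every term with $a\ge2$ that has a negative coefficient. The remaining negative terms are multiples of the $t_k$.
2. For odd $k$, replace each negative occurrence of $t_k$ by $\sum_{p\in P}\lfloor t_{k-1}/p\rfloor$, and apply (7) again. The remaining negative terms are multiples of $t_k$ with $k$ even.
3. Apply (8) to these terms.

After multiplication by $Q$, the inequality reads $WT\le F$. Here $F$ is an integer constant plus a non-negative integer combination of terms. As the equation was short, $W=O_\beta(1)$ and the coefficients of the terms of $F$ sum to $O_\beta(r)$.

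Choose the least $h$ with $2^h\ge W+2$ for all the inequalities. Add $(2^h-W)t_0$ to both sides of each one, and write coefficients as repetitions of terms. This gives the $F_j$.

If $T$ satisfies $\mathcal E$, all the substitutions are valid, so the new inequalities hold.

Conversely, suppose the new inequalities hold. The equation $B_k$ mentions only $t_k$ and $t_{k+1}$, so its rewriting uses (8) only at index $k$. That rewriting is therefore valid as soon as the earlier balance equations hold. By induction on $k$, all balance equations hold. Then every substitution is valid, and $T$ satisfies $\mathcal E$. $\square$

### 3.5 The Lower Bound

**Proposition 1.** *There is an absolute constant $C$ with the following property. For every fixed $\beta\ge2$, 3-SAT reduces in polynomial time to $\beta$-Propagation, and a formula of size $\nu$ yields at most $C\nu/\Phi(\beta)+O_\beta(1)$ constraints.*

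**Proof.** We may assume $\lambda<1$. At most finitely many $\beta$ violate this. For them we use the instances built for $\beta=2$ and enlarge $C$. Write $\varphi=\varphi(\beta)$.

*From the formula to equations.* For each propositional variable $\xi$, introduce two unknowns and the equation $z_\xi+z_{\neg\xi}=1$. For each clause $\alpha_1\vee\alpha_2\vee\alpha_3$, introduce two fresh unknowns $g,g'$ and the equation

$$z_{\neg\alpha_1}+z_{\neg\alpha_2}+z_{\neg\alpha_3}+g+g'=2 .$$

This gives $\nu$ equations in $2\nu$ unknowns. A satisfying assignment yields a solution in $\{0,1\}$. Conversely, any non-negative integer solution yields a satisfying assignment.

Let $r=\lceil2\nu/\varphi\rceil$. Replace the unknowns by distinct members of the $r\varphi$ digits that Lemma 3 provides on $t_0,t_2,\dots,t_{2r-2}$.

The two sides of equation $i$ now differ by an integer $e_i$ with $|e_i|<5\beta$. Divide the equations into at most $r$ groups of at most $\varphi$. Number each group from 0 and replace it by the single equation $\sum_i(5\beta)^ie_i=0$. This equation is equivalent to the group, since the first non-zero $e_i$ would have to be divisible by $5\beta$.

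Let $\mathcal E$ consist of these equations and the $r$ balance equations. All are short, and $|\mathcal E|\le2r$. Digits are non-negative, so if some $T$ satisfies $\mathcal E$ then the formula is satisfiable. By Lemma 4, if the formula is satisfiable then such a $T$ occurs among any $MQ^{2r}$ consecutive integers.

*From equations to rules.* Take $h$ and the $F_j$ from Lemma 5. Introduce registers $t_k$, $\bar t_k$ and $y_0,\dots,y_{h-1}$, and let $y_h$ be another name for $t_0$. The rules are

$$t_{k+1}\le\sum_{p\in P}\lfloor t_k/p\rfloor,\qquad \bar t_k\le(\Lambda-1)+(\Lambda-1)t_k,$$

$$y_0\le F_j\quad(\text{all }j),\qquad y_{i+1}\le\lfloor y_i/2\rfloor\quad(0\le i<h).$$

Let $c$ be the largest absolute value of a constant in the $F_j$. Apply Lemma 2 with $U=2^h\Lambda(c+MQ^{2r})$.

There are $4r+h$ registers and at most $8r+h$ rules. The instance has polynomial size, and

$$m\le12r+2h\le24\nu/\varphi+O_\beta(1).$$

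By Lemma 1 this is the required bound.

*Correctness.* Suppose $\mathsf{gfp}\neq\emptyset$. Then the rules have a solution. Let $T$ be the value of $t_0$ in it. By monotonicity, the registers $t_k,\bar t_k$ are at most the corresponding functions (4) of $T$. Hence $2^hT\le y_0\le F_j$ remains true when $F_j$ is evaluated on those functions. By (6), $T$ satisfies $\mathcal E$, so the formula is satisfiable.

Suppose the formula is satisfiable. Choose $T$ satisfying $\mathcal E$ with $c\le T<c+MQ^{2r}$. Set the registers by (4) and by $y_i=2^{h-i}T$. This solves the rules with values at most $U$.

Only the rules $y_0\le F_j$ can have a negative constant, and each of them contains two terms equal to $T\ge c$. The solution is therefore ample, and $\mathsf{gfp}\ne\emptyset$. $\square$

**Corollary 1.** *Under ETH there is an absolute constant $\delta>0$ such that, for every $\beta\ge2$, $\beta$-Propagation cannot be decided in time $2^{\delta m\Phi(\beta)}\operatorname{poly}(\ell)$. This holds even if the polynomial depends on $\beta$.*

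**Proof.** Take $\varepsilon$ from Theorem 1 and put $\delta=\varepsilon/(2C)$. Such an algorithm would decide 3-SAT in time $2^{\varepsilon\nu/2}\operatorname{poly}(\nu)$. $\square$

The same argument applies to randomized algorithms under the randomized form of ETH. Proposition 1 also shows that $\beta$ alone cannot give fixed-parameter tractability unless P = NP.

## 4. Tractability for Few Constraints

The conditions (1) form an integer program in $2n$ variables. We show that only $O(m\Phi(\beta))$ integer variables are needed at any one time. There are two sources of integrality to control: the widths of the intervals and their positions.

### 4.1 Describing All Quotients of an Integer

By (1), widths are limited by rounded quotients of the $m$ slacks. We describe these quotients by a short list of small MIPs.

A *description* for $\beta$ is a list of MIPs over an integer $t$, real variables $q_1,\dots,q_\beta$, and auxiliary integer variables. It must have the following property: $(t,q_1,\dots,q_\beta)$ extends to a solution of some member if and only if $q_a=\lfloor t/a\rfloor$ for all $a$. Its *cost* is the number of auxiliary variables plus the binary logarithm of the length of the list.

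**Lemma 6.** *Every $\beta$ has a description of cost $O(\varphi(\beta))$. Its members can be listed in time polynomial in $\beta$ per member.*

**Proof.** For $\beta=1$ take $q_1=t$, at cost $f(1)=0$.

For $\beta\ge2$, branch on $\sigma\in\{0,\dots,M-1\}$. Introduce an integer $u$ with $t=Mu+\sigma$. For each $a\le\beta$ dividing $M$, put

$$q_a=(M/a)u+\lfloor\sigma/a\rfloor.$$

Every other $a\le\beta$ has the form $pb$ with $p\in P$ and $b\le\lfloor\beta/p\rfloor$. For each $p\in P$, introduce an integer $u_p$ with $0\le t-pu_p\le p-1$. Apply the description for $\lfloor\beta/p\rfloor$ to $u_p$, with the $q_{pb}$ as its real variables. This is correct because $\lfloor u_p/b\rfloor=\lfloor t/(pb)\rfloor$.

Taking all combinations of branches gives a description of cost

$$f(\beta)\le1+\log_2M+|P|+\sum_{p\in P,\ p\le\beta/2}f(\lfloor\beta/p\rfloor).$$

A prime $p\le\beta$ outside $P$ satisfies $p\le\Lambda_{\lfloor\beta/p\rfloor}=e^{O(\beta/p)}$, so $p=O(\beta/\ln\beta)$. The primes up to $\sqrt\beta$ contribute at most $\sqrt\beta\ln\beta$ to $\ln M$. Each larger prime outside $P$ contributes $\ln p$. Chebyshev's estimates now give

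$$1+\log_2M+|P|=O(\beta/\ln\beta).$$

For an absolute constant $C'$, this is at most $C'$ times the number of primes in $(\beta/2,\beta]$. Each of those primes contributes 1 to (2). Induction therefore gives $f(\beta)\le C'\varphi(\beta)$.

Each member is built from polynomially many numbers of $O(\beta)$ bits, which gives the time bound. $\square$

### 4.2 Few Variables Move at Both Ends

Let $D=2m\beta$. Call a bound of a box *far* if it differs from its initial value by at least $D$. The next proof uses the pigeonhole argument of Siegel's lemma.

**Lemma 7.** *If $\mathsf{gfp}\ne\emptyset$, then fewer than $2m$ variables have both bounds far in $\mathsf{gfp}$.*

**Proof.** Suppose $I$ is a set of $2m$ such variables. There are $(D+1)^{2m}$ vectors $g\in\{0,\dots,D\}^I$. Each of the $m$ sums $\sum_{i\in I}a_{i,k}g_i$ takes at most $2m\beta D+1<(D+1)^2$ values. So two vectors give the same $m$ sums.

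Their difference is a non-zero integer vector, with entries in $[-D,D]$, on which all left-hand sides vanish. Translate $\mathsf{gfp}$ by this vector. The new box lies in the initial box and has the same widths and slacks, so by (1) it is a fixpoint. It is not contained in $\mathsf{gfp}$, a contradiction. $\square$

### 4.3 The Algorithm

We alternate between solving a subsystem exactly and enlarging it. This is in the spirit of strategy iteration in interval analysis (Gawlitza & Seidl, 2007).

Start with the initial box $B$ and repeat the following steps. Return $\emptyset$ whenever $B$ becomes empty.

1. Let $R$ be the set of far bounds of $B$. If at least $2m$ variables have both bounds in $R$, return $\emptyset$.
2. Replace $B$ by $B_R$, the greatest common fixpoint inside $B$ of the propagators that act on bounds in $R$.
3. If no propagator changes $B$, return $B$. Otherwise apply one that does.

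**Proposition 2.** *For $\beta\ge2$, $\mathsf{gfp}$ can be computed in time $2^{O(m\Phi(\beta))}\operatorname{poly}(\ell)$ with an oracle for MIPs that have $O(m\Phi(\beta))$ integer variables and length polynomial in $\ell+\beta$. The polynomials do not depend on $m$ or $\beta$.*

**Proof.** The box $B$ always contains $\mathsf{gfp}$. Hence the answer in step 3 is correct, and the answer in step 1 is correct by Lemma 7.

The propagator applied in step 3 moves a bound outside $R$. This can happen at most $D$ times to each bound before it becomes far. There are therefore at most $2nD+1$ iterations.

It remains to implement step 2. Write $x_i^\pm$ for the bounds of $B$. Consider the following conditions on real variables $y_i^\pm$ and integer variables $\sigma_1,\dots,\sigma_m$.

- We have $x_i^-\le y_i^-\le y_i^+\le x_i^+$, and every bound outside $R$ keeps its value in $B$.
- If both bounds of $x_i$ are in $R$, then $y_i^-$ is an integer.
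- Each $\sigma_k$ is at most the slack $S_k$ evaluated at the $y_i^\pm$.
- If $L_{i,k}$ acts on a bound in $R$, then $y_i^+-y_i^-\le\lfloor\sigma_k/|a_{i,k}|\rfloor$.

If $B_R$ is non-empty, its bounds and slacks satisfy these conditions.

Conversely, take any solution and round its intervals outward to integers. The rounded box lies in $B$, and no slack decreases. Every interval already had an integer endpoint, so its new width is the ceiling of its old width. This is still at most each relevant integer $\lfloor\sigma_k/|a_{i,k}|\rfloor$. By (1), the rounded box is a fixpoint of the propagators acting on $R$, so it lies in $B_R$.

Thus the conditions are feasible exactly when $B_R\ne\emptyset$. In that case the bounds of $B_R$ are the extreme feasible values of the $y_i^\pm$. Binary search finds them with polynomially many feasibility tests.

In each test, apply Lemma 6 to every $\sigma_k$. The test becomes a disjunction of $2^{O(m\varphi(\beta))}$ MIPs. Their integer variables are the $m$ variables $\sigma_k$, fewer than $2m$ variables $y_i^-$, and $O(m\varphi(\beta))$ auxiliary variables. Lemma 1 completes the proof, since factors polynomial in $\beta$ are absorbed by $2^{O(\Phi(\beta))}$. $\square$

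Substituting an algorithm for the oracle gives the following bounds, of which the first two use Theorem 2.

**Corollary 2.** *Let $\beta\ge2$.*

*(a) Computing $\mathsf{gfp}$ is fixed-parameter tractable in $m+\beta$.*

*(b) A randomized algorithm computes $\mathsf{gfp}$ in time $(\log_2(2m\beta))^{O(m\Phi(\beta))}\operatorname{poly}(\ell)$.*

*(c) Suppose MIPs with $N$ integer variables can be decided in time $2^{O(N)}$ times a polynomial. Then $\mathsf{gfp}$ can be computed in time $2^{O(m\Phi(\beta))}\operatorname{poly}(\ell)$. Under ETH this exponent is optimal up to an absolute constant factor, for every $\beta\ge2$.*

## 5. The Growth of the Exponent

The recursion (2) is of the kind studied by Bleicher and Erdős. We solve it in full because we need the answer up to a constant factor.

**Proof of Lemma 1.** Both functions are positive, so it suffices to treat large $\beta$. Define the positive non-decreasing functions

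$$H(y)=\sum_{1\le k\le y}\frac{\varphi(k)}{k(k+1)}\quad(y\ge1),\qquad G(s)=H\bigl(e^{e^s}\bigr).$$

*Step 1: from $\varphi$ to $G$.* Since $\ln\Lambda_k\sim k$, the set $P(\beta)$ contains every prime $p\le\beta$ with $\lfloor\beta/p\rfloor\le\frac12\ln\beta$. It contains none with $\lfloor\beta/p\rfloor>2\ln\beta$.

Uniformly for $k\le2\ln\beta$, the number of primes with $\lfloor\beta/p\rfloor=k$ is

$$\pi\Bigl(\frac\beta k\Bigr)-\pi\Bigl(\frac\beta{k+1}\Bigr)=\Bigl(1+O\Bigl(\frac{\ln_2\beta}{\ln\beta}\Bigr)\Bigr)\frac{\beta}{k(k+1)\ln\beta}.$$

Up to the same relative error, $\varphi(\beta)\ln\beta/\beta$ therefore lies between $H(\frac12\ln\beta)$ and $H(2\ln\beta)$.

For large $y$, this upper estimate bounds each summand of $H$ with $y/2<k\le2y$ by $2H(y)/(k\ln k)$. Hence $H(2y)-H(y/2)=O(H(y)/\ln y)$. Taking $y=\ln\beta$ gives

$$\varphi(\beta)=\Bigl(1+O\Bigl(\frac1{\ln_2\beta}\Bigr)\Bigr)\frac\beta{\ln\beta}\,G(\ln_3\beta). \tag{9}$$

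*Step 2: a recurrence for $G$.* The sum of $1/((k+1)\ln k)$ over $s<\ln_2k\le s+1$ is $1+O(1/s)$. Substituting (9) in the definition of $H$ gives, for large $s$,

$$\bigl(1-O(1/s)\bigr)G(\ln s)\le G(s+1)-G(s)\le\bigl(1+O(1/s)\bigr)G(\ln(s+1)). \tag{10}$$

Sum the upper estimate over the arguments $s-1,s-2,\dots$, down to a constant. This gives

$$G(s)\le(s+O(\ln s))\,G(\ln s). \tag{11}$$

Now let $e\le J\le\ln s$. Summing the lower estimate over those arguments that are at least $s/J$ gives

$$G(s)\ge\bigl(s-s/J-O(\ln s)\bigr)\,G(\ln s-\ln J). \tag{12}$$

Summing the upper estimate over $\lceil\ln J\rceil$ unit steps ending at $\ln s$ gives

$$G(\ln s)-G(\ln s-\ln J)\le2\lceil\ln J\rceil\,G(\ln_2s). \tag{13}$$

First take $J=e$. For large $s$, (13) yields $G(\ln s)\le3G(\ln s-1)$, and then (12) yields $G(s)\ge sG(\ln s)/6$. Applied at $\ln s$, this says that $G(\ln_2s)\le6G(\ln s)/\ln s$.

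Next take $J=\ln s$ and insert the last bound in (13). Together with (11) and (12), this gives

$$G(s)=\Bigl(1+O\Bigl(\frac{\ln_2s}{\ln s}\Bigr)\Bigr)\,s\,G(\ln s). \tag{14}$$

*Step 3: iteration.* Fix a large $s_0$ above which the error factor in (14) lies in $[\frac12,2]$. Apply (14) at $s=\ln_3\beta,\ln_4\beta,\dots$ until the argument falls below $s_0$.

Each argument is the exponential of the next, so the relative errors have a bounded sum. The error factors therefore have product $\Theta(1)$. The final value of $G$ is $\Theta(1)$, and so is the product of the remaining iterated logarithms that exceed 1. Hence

$$G(\ln_3\beta)=\Theta\Bigl(\prod_{j\ge3:\ \ln_j\beta>1}\ln_j\beta\Bigr),$$

and (9) proves the lemma. $\square$

## 6. Conclusion

A bound on the coefficients makes integer bound propagation fixed-parameter tractable once the number of constraints is also a parameter. Under ETH, each constraint then costs at least a factor $2^{\Omega(\Phi(\beta))}$, so the dependence on $\beta$ is nearly exponential. The same function appears in the upper bound, and the two bounds meet given singly exponential mixed integer programming.

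Our lower bound lets $m$ grow while $\beta$ stays fixed. It does not determine the best dependence on $\beta$ when $m$ is a small constant.
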